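# High-Dimensional Gaussian Copula Regression: Reduction to Fixed-Design Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that sparse Gaussian copula regression, with unknown continuous marginals and an unknown well-conditioned correlation matrix, reduces to fixed-design linear regression. Suppose $s\log(np)\le n/(\log n)^C$, where $C$ depends only on the eigenvalue bounds. A randomized polynomial-time algorithm then converts the ranks of $n$ observations into a design and a response with $(1-o(1))n$ rows. The conditional law of the response is within $o(1)$ in total variation of a Gaussian linear model. The coefficients and the unknown noise level of this model equal the original ones up to positive factors $1+o(1)$. The design concentrates like a Gaussian design, although it is not exactly Gaussian. Every fixed-design guarantee for a bounded loss therefore carries over, even when the correlation matrix cannot be estimated. As an application, when $s\log(np)=o(\sqrt n)$ we obtain confidence intervals whose variance is at most the classical semiparametric bound, with no sparsity or $\ell_1$ condition on the precision matrix.

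# 1 Introduction

Linear regression is often applied after each variable has been transformed, and the right transformations are rarely known. Gaussian copula regression, the regression version of the nonparanormal model [14], treats them as nuisance parameters. One observes $n$ independent copies of $(Y,X_1,\dots,X_p)$. For unknown strictly increasing functions $f_j$,
$$(\tilde Y,\tilde X):=(f_0(Y),f_1(X_1),\dots,f_p(X_p))\sim N(0,\bar\Sigma),\qquad \operatorname{diag}\bar\Sigma=\mathbf 1 .$$
Let $\Sigma$ be the covariance matrix of $\tilde X$. Then
$$\tilde Y=\tilde X^\top\beta+\sigma\varepsilon,\qquad \sigma^2=1-\beta^\top\Sigma\beta, \tag{1}$$
with $\varepsilon\sim N(0,1)$ independent of $\tilde X$. For $1\le s\le p$, let $\mathcal P(p,s,M)$ be the class of such laws for which $\|\beta\|_0\le s$ and the eigenvalues of $\bar\Sigma$ lie in $[1/M,M]$. In this class $\sigma^2\ge1/M$ and $\|\beta\|_2^2\le M$.

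Cai and Zhang [5] sought methods that perform as well in this model as their counterparts do in linear regression. They developed a Lasso and a de-biased Lasso based on Kendall's tau. Their inference result assumes, among other conditions, that $\bar\Sigma^{-1}$ has bounded $\ell_1$ operator norm, and its power is optimal up to a constant factor in the sample size. Zhao and Genest [21] treated multivariate responses. Zhao [20] recently proved that normal-score correlations are within $O((\log p+\log\log n)/n)$ of the latent sample correlations, and deduced the usual Lasso rate for coefficients of any $\ell_1$ norm. In fixed dimension, normal scores are efficient and the rank likelihood is locally that of a Gaussian model [10, 12].

The high-dimensional results treat one procedure at a time and rely on its stability under perturbation. The goal of this paper is to treat all fixed-design procedures at once. For laws in $\mathcal P(p,s,M)$ with $s\log(np)\le n/(\log n)^{C}$, we construct from the ranks a data set that follows a Gaussian linear model up to a vanishing error in total variation. Only a vanishing fraction of the sample is lost. The condition on $s$ is within logarithmic factors of the one needed for consistent estimation of $\beta$.

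There are two obstacles. First, a column of normal scores differs from its latent column by a vector of squared length about $\log\log n$ [4, 20]. This is harmless for rates, but it is not small in total variation. Second, one cannot impute the latent sample from its conditional law given the ranks. That law depends on all of $\Sigma$, which is unstructured and may have dimension nearly exponential in $n$.

We handle the covariates by projecting out a subspace of dimension $o(n)$ that nearly contains the relevant errors. The errors in the response cannot be removed in this way, because their directions depend on the noise. We instead resample the response with a two-block Gibbs sampler, and an inequality for two orthogonal projections shows that the sampler forgets the part of the mean that we cannot estimate. Resampling given ranks goes back to [2] and underlies the computations in [9]. Localization by a pilot sample is standard in asymptotic equivalence [17]. See [7] for Gibbs samplers viewed as alternating projections.

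Section 2 presents the reduction and its consequences for selection and estimation. Section 3 treats confidence intervals and tests, and Section 4 discusses limitations. The main results are proved in Section 5 and the auxiliary lemmas in Section 6.

# 2 Reduction to Linear Regression

We write $|\cdot|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance and $\iota_j$ for the $j$th coordinate vector. For a subspace $U$, $\Pi_U$ is the orthogonal projection onto $U$ and $N_U(\mu,\sigma^2)$ is the isotropic Gaussian law on $U$. The symbol $\ominus$ denotes relative orthogonal complement. Positive constants $c,C$ depend only on $M$ and may change from line to line, and $A$ is a sufficiently large constant of this kind. Put
$$L=\log(np),\qquad \ell=\log\log n,\qquad \eta=(sL/n)^{1/40},$$
$$n_0=\lceil\eta n\rceil,\qquad n_1=n-n_0,\qquad N=n_1-1,\qquad m=N-n_0 .$$

## 2.1 Normal Scores

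Let $\mathcal H\subset\mathbb R^{n_1}$ be the $N$-dimensional space of vectors with zero sum. For $z\in\mathcal H$ with distinct entries, the normal-score vector $a(z)\in\mathcal H$ replaces the entry of rank $i$ by the expectation of the $i$th of $n_1$ standard normal order statistics. We split the error into a radial and a tangential part:
$$e(z)=z-a(z)=r(z)\,z+g(z),\qquad r(z)=\frac{\langle e(z),z\rangle}{|z|^2}. \tag{2}$$
Thus $-g(z)$ is the component of $a(z)$ orthogonal to $z$, and $g(tz)=g(z)$ for $t>0$.

Cut the ranks $1,\dots,\lceil n_1/2\rceil$ into consecutive intervals. The interval starting at $i$ has length $\max(1,\lfloor\eta i\rfloor)$, and the last one is shortened if necessary. Cut the remaining ranks in the same way from the top. Let $B(z)$ be the space of vectors in $\mathcal H$ that are constant on each set of rows whose ranks in $z$ share an interval. Its dimension is at most $C\eta^{-1}\log n$.

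## 2.2 The Reduction

---

**Algorithm 1:** Reduction to a linear model

**Input:** The ranks of the observations, and $s$, $M$.

**Output:** $X^*\in\mathbb R^{m\times p}$ and $y^*\in\mathbb R^m$.

1. Let $\hat\Sigma^0$ be the Gram matrix of the normal scores of the first $n_0$ observations, divided by $n_0-1$. Minimize
$$\tfrac12\theta^\top\hat\Sigma^0_{XX}\theta-\hat\Sigma^0_{YX}\theta+A\sqrt{L/n_0}\,\|\theta\|_1 .$$
Let $\hat S$ index the $s$ entries of the minimizer that are largest in absolute value. Obtain $\hat\beta$ by setting the other entries to zero, and put $\hat\sigma^2=\max\{1-\hat\beta^\top\hat\Sigma^0_{XX}\hat\beta,\,1/M\}$.

2. Let $\hat Z$ be the matrix of normal scores of the covariates in the other $n_1$ observations. Put $\hat\mu=\hat Z\hat\beta$ and $\mathcal S=\operatorname{span}\{\hat Z_j:j\in\hat S\}$.

3. Draw $k$ uniformly from $\{0,\dots,K-1\}$, where $K=\lceil\eta^{-24}\rceil$. Simulate independent $y^{(1)},\dots,y^{(k)}\sim N_{\mathcal H}(\hat\mu,\hat\sigma^2)$, and put
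$$V_0=\big(\mathcal S+\operatorname{span}\{g(y^{(i)}):i\le k\}\big)\ominus\mathcal S .$$

4. Start from any $y\in\mathcal H$ ordered like the $n_1$ responses. Repeat the following two steps $T=\lceil1/\eta\rceil$ times.
   - (a) Redraw $y$ from $N_{\mathcal H}(\hat\mu,\hat\sigma^2)$ conditioned on its current ordering.
   - (b) Redraw $\Pi_{V_0}y$ from $N_{V_0}(0,\hat\sigma^2)$, keeping the orthogonal component.

5. Enlarge $\big(\mathcal S+V_0+\sum_{j\in\hat S}B(\hat Z_j)\big)\ominus\mathcal S$ to a subspace $V\subset\mathcal H\ominus\mathcal S$ of dimension $n_0$, by any rule that uses only $V_0$ and $(\hat Z_j)_{j\in\hat S}$. Let the columns of $Q=Q(V)$ be an orthonormal basis of $\mathcal H\ominus V$. Return $X^*=Q^\top\hat Z$ and $y^*=Q^\top y$.

---

Step 5 is possible for small $\eta$, since $K+Cs\eta^{-1}\log n\le n_0$. Apart from one Lasso fit and linear algebra, the only substantial operation is Step 4(a). It samples a log-concave density, which can be done to any inverse-polynomial accuracy in polynomial time [16].

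Let $\mathcal F$ be the $\sigma$-field generated by the pilot sample of Step 1, all the latent covariates, and the random draws of Step 3. The design $X^*$ is $\mathcal F$-measurable.

**Theorem 2.1.** *There are constants $C,c,\eta_0>0$, depending only on $M$, with the following property. Suppose $n\ge3$ and $\eta\le\eta_0$, and put*
$$\epsilon_n=C(\log n)^C\Big(\frac{s\log(np)}{n}\Big)^{c}.$$
*Then $m\ge(1-3\eta)n$, and the following statements hold for every law in $\mathcal P(p,s,M)$.*

*(a) There are $\mathcal F$-measurable $\beta^*\in\mathbb R^p$ and $\sigma^*>0$ such that*
$$\mathbb E\ \mathrm{TV}\Big(\mathrm{Law}(y^*\mid\mathcal F),\ N(X^*\beta^*,\sigma^{*2}I_m)\Big)\le\epsilon_n .$$

*(b) Almost surely $\operatorname{sgn}\beta^*=\operatorname{sgn}\beta$. With probability at least $1-\epsilon_n$, we have $|\sigma^*-\sigma|\le\eta\sigma$ and $|\beta_j^*-\beta_j|\le\eta|\beta_j|$ for all $j$.*

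*(c) There is a matrix $\Sigma^*$, determined by $\Sigma$ and $\hat S$, with $(1-2\eta)\Sigma\preceq\Sigma^*\preceq\Sigma$. Conditionally on the pilot sample, for all unit vectors $u,v$ and all $1\le x\le n$,*
$$\mathbb P\left(\Big|u^\top\Big(\frac{X^{*\top}X^*}{N}-\Sigma^*\Big)v\Big|>C\sqrt{\frac{x+\ell}{n}}\right)\le Ce^{-x}.$$

In particular, $\epsilon_n\to0$ when $s\log(np)\le n/(\log n)^{(C+1)/c}$. Apart from the term $\ell$, part (c) is the concentration inequality of a Gaussian design. Restricted eigenvalue and coherence bounds follow from it by the usual union bounds. Section 3 shows that $\beta^*$ cannot be replaced by $\beta$ in part (a).

## 2.3 Selection and Estimation

Consider any procedure, possibly randomized, that acts on a design and a response. Take a loss with values in $[0,1]$. Let $R(X,\theta,\varsigma)$ be the risk when the design $X$ is fixed and the response is $N(X\theta,\varsigma^2I_m)$. Parts (a) and (b) give the following result at once.

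**Corollary 2.1.** *Under the conditions of Theorem 2.1, apply the procedure to $(X^*,y^*)$. Its expected loss at $(\beta^*,\sigma^*)$ is within $\epsilon_n$ of $\mathbb E R(X^*,\beta^*,\sigma^*)$.*

*In particular, suppose that the loss depends on the parameters only through $\operatorname{sgn}\theta$. Suppose also that $R\le\alpha$ for all designs in a set $\mathcal X$, all $s$-sparse $\theta$ and all $\varsigma>0$. Then the expected loss at the copula coefficient $\beta$ is at most $\alpha+\mathbb P(X^*\notin\mathcal X)+\epsilon_n$.*

No continuity or stability of the procedure is required. The second statement covers test sizes, familywise error rates, false discovery rates and sign errors. For example, suppose $2p\le m$ and run the fixed-design knockoff+ filter [1] at level $q$, selecting nothing if $X^*$ is rank deficient. Its false discovery rate in the copula model is at most $q+\epsilon_n$. By part (c), $X^*$ has full rank with high probability if $p\le cn$.

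For estimation we restore the scale using $\bar\tau^2=(|y^*|^2+n_0\hat\sigma^2)/N$.

**Corollary 2.2.** *Suppose $M$ is fixed and $\epsilon_n\to0$. For every estimator $\hat\theta=\hat\theta(X^*,y^*)$, uniformly over $\mathcal P(p,s,M)$,*
$$|\hat\theta/\bar\tau-\beta|=(1+o_P(1))\,|\hat\theta-\beta^*|+o_P\big(\sqrt{sL/n}\big).$$

Thus error bounds of order $\sqrt{s\log(np)/n}$ keep their leading constants.

# 3 Statistical Inference

We now apply the de-biasing method of Javanmard and Montanari [11] to the reduced data, and then restore the scale. Put $\hat\Sigma=X^{*\top}X^*/N$.

---

**Algorithm 2:** De-biased estimator of $\beta_j$

1. Let $\hat\theta$ minimize $|y^*-X^*\theta|^2/(2N)+A\sqrt{L/n}\,\|\theta\|_1$.

2. Let $w$ minimize $w^\top\hat\Sigma w$ subject to $\|\hat\Sigma w-\iota_j\|_\infty\le\gamma:=s^{-1/2}n^{-1/4}$. Put $w=0$ if this is infeasible.

3. Put $\hat\varsigma^2=|y^*-X^*\hat\theta|^2/m$ and $\hat\tau^2=(|y^*|^2+n_0\hat\varsigma^2)/N$.

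4. With $\tilde\sigma=\hat\varsigma/\hat\tau$ and $\tilde\rho_j=\langle X_j^*,y^*\rangle/(N\hat\tau)$, return
$$\tilde\beta_j=\frac{\hat\theta_j+w^\top X^{*\top}(y^*-X^*\hat\theta)/N}{\hat\tau},\qquad
\hat v_j=\tilde\sigma^2w^\top\hat\Sigma w+\tilde\beta_j^2(1-\tilde\rho_j^2-2\tilde\sigma^2).$$

---

Let $\rho_j=\operatorname{Corr}(\tilde X_j,\tilde Y)$, and define
$$v_j=\sigma^2(\Sigma^{-1})_{jj}+\beta_j^2(1-\rho_j^2-2\sigma^2).$$
In fixed dimension, $v_j$ is the asymptotic variance of the maximum likelihood estimator of $\beta_j$ in the Gaussian submodel with unknown scales. It is the semiparametric bound for the copula model [10, 12].

**Theorem 3.1.** *Suppose $M$ is fixed and $s\log(np)=o(\sqrt n)$. Uniformly over $\mathcal P(p,s,M)$ and $j$,*
$$\sqrt{n/\hat v_j}\,(\tilde\beta_j-\beta_j)\Rightarrow N(0,1),\qquad \hat v_j\le v_j+o_P(1).$$

Hence $\tilde\beta_j\pm z_{\alpha/2}\sqrt{\hat v_j/n}$ is an asymptotic $(1-\alpha)$ confidence interval. Against alternatives $\beta_j=t/\sqrt n$, the associated test has asymptotic power at least that of the normal test with variance $\sigma^2(\Sigma^{-1})_{jj}$. This matches the linear-model guarantee in [11], with no loss of a constant factor.

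The bound $v_j$ also explains why Theorem 2.1 involves $\beta^*$. Take $p=2$, $\Sigma=I$ and $\beta_1^2=\beta_2^2=0.45$. Then $v_1=0.2575$, while $\sigma^2(\Sigma^{-1})_{11}=0.1$. If some reduction satisfied Theorem 2.1 with $\beta^*=\beta$, least squares on its output would violate the local asymptotic minimax theorem in the Gaussian submodel.

# 4 Discussion

For continuous marginals, bounded eigenvalues and $s\log(np)\le n/(\log n)^C$, the fixed-design theory of linear regression need not be rebuilt for the copula model. The only correlations that the reduction estimates are those used to fit the pilot regression. The sparsity of $\beta$ enters Theorem 2.1(a) only through the accuracy of the pilot and the bound $\|\beta\|_1\le\sqrt{Ms}$.

The result has limits. The design $X^*$ is not exactly Gaussian, so guarantees that use the exact law of the design do not transfer automatically. The noise level $\sigma^*$ is unknown. We do not know whether the power of $\log n$ can be removed. Finally, the exponents in Algorithm 1 were chosen to keep the proof short. The algorithm is a theoretical device, and we make no claim about its behavior at moderate sample sizes.

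# 5 Proofs

We write $a\lesssim b$ for $a\le C(\log n)^Cb$. For a random variable, $\|\cdot\|_{L^q}$ is its $L^q$ norm and $\|\cdot\|_{L^q|\mathcal F}$ is the conditional version. The condition $\eta\le\eta_0$ forces $n$ to be large.

Let $Z_0,Z_1,\dots,Z_p\in\mathcal H$ be the centered latent response and covariate columns of the last $n_1$ observations. Each is standard Gaussian in $\mathcal H$, and $\hat Z_j=a(Z_j)$. Put
$$e_j=e(Z_j),\quad g_j=g(Z_j),\quad r_j=r(Z_j),\quad c_j=|Z_j|/\sqrt N,\quad d_j=e_j-\Pi_{B(Z_j)}e_j .$$
The vectors $e_j,g_j,d_j$ have mean zero, because they lie in $\mathcal H$ and have exchangeable entries. The matrices $Z,E,G$ have columns $Z_j,e_j,g_j$ for $1\le j\le p$.

## 5.1 Technical Tools

**Lemma 5.1.** *We have $\mathbb E|e_j|^2\le C\ell$ and $\mathbb E|d_j|^2\le C\eta\ell$. Moreover, $\|r_j\|_{L^4}\lesssim n^{-1/2}$ and $\|1+r_j-c_j\|_{L^2}\lesssim n^{-1}$.*

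The next lemma controls sums over correlated columns. Sums run over $0\le j\le p$.

**Lemma 5.2.**

1. *For mean-zero vector-valued functions $\phi_j$, $\ \mathbb E|\sum_j\phi_j(Z_j)|^2\le M\sum_j\mathbb E|\phi_j(Z_j)|^2$.*
2. *For every unit vector $v$, $\ \mathbb E\exp(c|\sum_jv_je_j|^2)\le e^{C\ell}$.*
3. *For $v\in\mathbb R^p$ and $1\le l\le p$, $\ \mathbb E\langle Z_l,Gv\rangle^2+\mathbb E\langle g_0,Zv\rangle^2\le C\ell|v|^2$.*
4. *For unit vectors $u,v$ and $1\le x\le n$, with probability at least $1-Ce^{-x}$,*
$$\Big|N^{-1}\Big\langle\sum_ju_j\hat Z_j,\sum_jv_j\hat Z_j\Big\rangle-u^\top\bar\Sigma v\Big|\le C\sqrt{(x+\ell)/N}.$$

**Lemma 5.3.** *With probability at least $1-C/n$,*
$$|\hat\beta-\beta|+|\hat\sigma-\sigma|\le\delta:=C\sqrt{sL/n_0}.$$

For small $\eta$ we have $\sqrt{s/n}\le\delta\le\eta^{18}$. The last three lemmas are used to analyze the sampler.

**Lemma 5.4.** *If $P_1,P_2$ are orthogonal projections in a Hilbert space, then $\|(P_2P_1)^T(I-P_2)\|\le T^{-1/2}$.*

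**Lemma 5.5.** *Let $\pi$ be $N_{\mathcal H}(\mu,\sigma^2)$ conditioned on a convex set, with $\sigma\le1$. Let $\pi'$ be a probability measure with $d\pi'/d\pi\propto\exp(\langle y-a,w\rangle-\vartheta|y-a|^2/2)$. Then*
$$\mathrm{TV}(\pi,\pi')\le C\,\mathbb E_\pi\big[|\langle y-a,w\rangle|+|\vartheta|(1+|y-a|^2)\big].$$

Let $\bar g=g/|g|$, with $0/0=0$. For $\xi\in\mathcal H$, let $\Psi(\xi)$ be the expectation of $\bar g(y)\bar g(y)^\top$ under $y\sim N_{\mathcal H}(\xi,1)$.

**Lemma 5.6.** *Given a pilot that satisfies the bound in Lemma 5.3,*
$$\mathbb E\|\Psi(Z\beta/\sigma)-\Psi(Z\hat\beta/\hat\sigma)\|_F^2\le C\delta^2.$$

## 5.2 Proof of Theorem 2.1

We condition on the pilot sample throughout and write $\Pi_0=\Pi_{V_0}$.

Population regression on the covariates in $\hat S$ gives $Zu=Z\Gamma u+Wu$. Here $\Gamma u$ is supported on $\hat S$ and $|\Gamma u|\le M|u|$. The Gaussian matrix $W$ has covariance $\Sigma_W\preceq\Sigma$ and is independent of $V_0$ and $V$. Both subspaces are orthogonal to $\mathcal S$, so
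$$\Pi Zu=\Pi Wu+\Pi E\Gamma u,\qquad \Pi\in\{\Pi_0,\Pi_V\}. \tag{3}$$

**Step 1: The design.** Put $\Sigma^*=\Sigma-(n_0/N)\Sigma_W$. By (3),
$$\langle X^*u,X^*v\rangle=\langle\hat Zu,\hat Zv\rangle-\langle\Pi_V\hat Zu,\Pi_V\hat Zv\rangle,\qquad
\Pi_V\hat Zu=\Pi_VWu+\Pi_VE(\Gamma u-u).$$
The following bounds hold with probability at least $1-Ce^{-x}$. By Bernstein's inequality given $V$, the product $\langle\Pi_VWu,\Pi_VWv\rangle$ is within $C\sqrt{nx}$ of $n_0u^\top\Sigma_Wv$, and both factors have norm at most $C\sqrt n$. By Lemma 5.2(2), the terms involving $E$ have norm at most $C\sqrt{x+\ell}$. Together with Lemma 5.2(4), this proves (c).

**Step 2: Errors in the covariates.** From now on, assume that the pilot satisfies the bound in Lemma 5.3. Put
$$\mu=Z\beta,\qquad h=\beta-\hat\beta,\qquad \Delta=\delta+|\mu-\hat\mu|/\sqrt n .$$
Since $\mu-\hat\mu=Zh+E\hat\beta$, Lemma 5.2 and (3) give
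$$\|\Delta\|_{L^2}\le C\delta,\qquad \mathbb E|\Pi_0Zh|^2\lesssim K\delta^2\lesssim\eta^{12}. \tag{4}$$

For a small constant $c_0'$, let $\mathcal G\in\mathcal F$ be the event on which
$$\Delta\le c_0',\qquad|\mu|\le2\sqrt n,\qquad|\Pi_0Zh|\le1,\qquad \hat Z_{\hat S}^\top\hat Z_{\hat S}\succeq\frac{N}{2M}I .$$
By (4), and by Lemma 5.2(4) with a net argument, $\mathbb P(\mathcal G^c)\lesssim\eta$. On $\mathcal G$,
$$|\Pi_{\mathcal S}G\hat\beta|^2\le\frac Cn\sum_{l\in\hat S}\big(\langle Z_l,G\hat\beta\rangle^2+|e_l|^2|G\hat\beta|^2\big).$$
By Lemma 5.2(1), $\mathbb E|G\hat\beta|^2\lesssim1$. By Lemma 5.2(2), $\max_{l\in\hat S}|e_l|^2\le C\log n$ with probability at least $1-1/n$. We add this last inequality to the definition of $\mathcal G$. Lemma 5.2(3) then gives
$$\mathbb E\big[1_{\mathcal G}|\Pi_{\mathcal S}G\hat\beta|^2\big]\lesssim s/n\le\delta^2. \tag{5}$$

Define $\beta_j^\circ=c_j\beta_j$. By (2), $Z_j=(1+r_j)\hat Z_j+r_je_j+g_j$. Therefore
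$$\mu-\hat Z\beta^\circ=G\hat\beta+Gh+\sum_j\beta_j\big\{r_je_j+(1+r_j-c_j)\hat Z_j\big\}.$$
The expected norms of the last two terms are $\lesssim\delta$, by Lemmas 5.1 and 5.2(1) and the bound $\|\beta\|_1\le\sqrt{Ms}$.

For the first term, write $QQ^\top=\Pi_{\mathcal S}+\Pi'$. The projection $\Pi'$ annihilates $\hat Z_j$ and $B(Z_j)$ for $j\in\hat S$. Since $g_j=e_j-r_j\hat Z_j-r_je_j$,
$$\Pi'G\hat\beta=\Pi'\sum_j\hat\beta_j(d_j-r_je_j).$$
The same two lemmas bound the expected norm of this vector by $\lesssim\eta^{1/2}$. With (5), we obtain
$$\mathbb E\big[1_{\mathcal G}|Q^\top\mu-X^*\beta^\circ|\big]\lesssim\eta^{1/2}. \tag{6}$$

**Step 3: An ideal sampler.** In Steps 3 to 5 we work conditionally on $\mathcal F$, on the event $\mathcal G$. The latent response $Z_0$ has law $\nu_0=N_{\mathcal H}(\mu,\sigma^2)$. The first update uses only the ordering, so we may regard the sampler as started at $Z_0$. Put
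$$\mu'=\mu-\Pi_0\mu,\qquad \nu=N_{\mathcal H}(\mu',\sigma^2),\qquad \omega=\exp\{2M(1+|E\hat\beta|^2)\}.$$
Since $\Pi_0\hat\mu=0$, we have $|\Pi_0\mu|\le1+|E\hat\beta|$. Hence
$$\int\Big(\frac{d\nu_0}{d\nu}\Big)^2d\nu=\int\Big(\frac{d\nu}{d\nu_0}\Big)^2d\nu_0=e^{|\Pi_0\mu|^2/\sigma^2}\le\omega . \tag{7}$$

The *ideal sampler* starts from $\nu_0$ and performs updates (a) and (b) with the conditional laws of $\nu$. On densities in $L^2(\nu)$, these updates act as orthogonal projections. The first, $P_1$, is conditional expectation given the ordering. The second, $P_2$, is conditional expectation given $y-\Pi_0y$.

The initial density $\varphi=d\nu_0/d\nu$ depends only on $\Pi_0y$, so $P_2\varphi=1$. Consequently
$$(P_2P_1)^T\varphi-1=(P_2P_1)^T(I-P_2)\varphi .$$
By Lemma 5.4, the ideal sampler ends within $\sqrt{\omega/T}$ of $\nu$ in total variation. All its intermediate densities have norm at most $\omega^{1/2}$ in $L^2(\nu)$.

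**Step 4: Comparison with the actual sampler.** Divide the iterates of the actual sampler by a number $\kappa>0$. The resulting updates use the conditional laws of $N_{\mathcal H}(\hat\mu/\kappa,\hat\sigma^2/\kappa^2)$. Up to a constant, the log-density of this law relative to $\nu$ is $\langle y,b\rangle-\vartheta|y|^2/2$, where
$$b=\frac{\kappa\hat\mu}{\hat\sigma^2}-\frac{\mu'}{\sigma^2},\qquad \vartheta=\frac{\kappa^2}{\hat\sigma^2}-\frac1{\sigma^2}.$$
We choose $\kappa$ so that
$$\vartheta(|\mu|^2+N\sigma^2)-\langle\mu,b\rangle=0. \tag{8}$$
At $\kappa=1$ the left side is at most $C\Delta n$ in absolute value. For $\kappa\ge1/2$, its derivative is at least $(N\sigma^2-2\Delta n)/\hat\sigma^2\ge cn$. If $c_0'$ is small, there is thus a unique root $\kappa\ge1/2$. It is $\mathcal F$-measurable, and
$$|\kappa-1|+|\vartheta|+|b|/\sqrt n\le C\Delta . \tag{9}$$

The two versions of update (b) draw centered Gaussian vectors in at most $K$ dimensions, with variance ratio $1+O(\Delta)$. They differ by at most $C\Delta\sqrt K$ in total variation.

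For update (a), fix an ordering. The corresponding set is convex, and $a(y)$ is constant on it. There the log-density ratio equals, up to a constant,
$$\langle e(y),b-\vartheta a(y)\rangle-\vartheta|e(y)|^2/2 .$$
Let $D(y)\le1$ be the total variation distance between the two updates at $y$. Put
$$U(y)=|\langle e(y),b-\vartheta a(y)\rangle|+|\vartheta|(1+|e(y)|^2),\qquad \Xi=\|U(Z_0)\|_{L^2|\mathcal F}.$$
Lemma 5.5 and (7) give $\int D\,d\nu\le C\int U\,d\nu\le C\omega^{1/2}\Xi$. By Cauchy–Schwarz and $D^2\le D$, the mean of $D$ under any intermediate law of the ideal sampler is at most $C\omega^{3/4}\Xi^{1/2}$.

Replacing the updates one at a time shows that the final iterate $y$ satisfies
$$\mathrm{TV}\big(\mathrm{Law}(y/\kappa\mid\mathcal F),\nu\big)\le\sqrt{\omega/T}+CT\omega^{3/4}\Xi^{1/2}+CT\Delta\sqrt K . \tag{10}$$

**Step 5: Bounding $\Xi$.** We show that
$$\mathbb E\big[1_{\mathcal G}\,\omega^{-1/8}\,\Xi\big]\lesssim\eta^3. \tag{11}$$
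We repeatedly use the inequality $\mathbb E\|\xi\xi'\|_{L^2|\mathcal F}\le\|\xi\|_{L^2}\|\xi'\|_{L^2}$, valid for $\mathcal F$-measurable $\xi$. By (2),
$$\langle e_0,b-\vartheta a(Z_0)\rangle=\vartheta|e_0|^2+r_0\langle Z_0,b-\vartheta Z_0\rangle+\langle g_0,b\rangle .$$

The first term here and the second summand of $U$ contribute $\lesssim\delta$ to (11). By (8), the quadratic polynomial $\langle Z_0,b-\vartheta Z_0\rangle$ has conditional mean zero. By (9), its conditional $L^4$ norm is at most $C\Delta\sqrt n$. Since $\|r_0\|_{L^4}\lesssim n^{-1/2}$, the second term also contributes $\lesssim\delta$.

For the third term, put $x=(I-\Pi_{\mathcal S}-\Pi_0)G\hat\beta$. We have $\mu'-\hat\mu=(I-\Pi_0)(Zh+E\hat\beta)$, and $\Pi_0Z_j=\Pi_0e_j$ for $j\in\hat S$. Hence
$$\sigma^2b=\Big(\frac{\kappa\sigma^2}{\hat\sigma^2}-1\Big)(Z\hat\beta-E\hat\beta)-Zh+\Pi_0Zh-\sum_j\hat\beta_jr_j(Z_j-\Pi_0e_j)-\Pi_{\mathcal S}G\hat\beta-x .$$
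Take the inner product with $g_0$. The first five summands contribute to (11) as follows.

- The first two contribute $\lesssim\delta$, by (4), (9) and Lemma 5.2(2)–(3).
- The third contributes $\lesssim\eta^6$, by (4).
- The fourth contributes $\lesssim\|\hat\beta\|_1/\sqrt n\lesssim\delta$, by Lemmas 5.1 and 5.2(2)–(3).
- The fifth contributes $\lesssim\delta$, by (5).

It remains to treat $\langle g_0,x\rangle$. The vector $x$ need not be short, and this is where the simulated directions are used. Put $\bar x=x/|G\hat\beta|$, so that $|\bar x|\le1$. Let $x_i$ be the residual of $G\hat\beta$ after projection on $\mathcal S$ and the first $i$ simulated directions. Then
$$\langle\bar g(y^{(i+1)}),x_i\rangle^2\le|x_i|^2-|x_{i+1}|^2 .$$
The right side telescopes, $k$ is uniform, and $g$ is scale invariant. Therefore
$$\mathbb E\big[\bar x^\top\Psi(\hat\mu/\hat\sigma)\bar x\big]\le1/K .$$
The centers $\hat\mu/\hat\sigma$ and $Z\hat\beta/\hat\sigma$ differ by $E\hat\beta/\hat\sigma$. A Gaussian change of measure and Cauchy–Schwarz give
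$$\bar x^\top\Psi(Z\hat\beta/\hat\sigma)\bar x\le\omega^{1/2}\big(\bar x^\top\Psi(\hat\mu/\hat\sigma)\bar x\big)^{1/2}.$$
Put $\alpha=\bar x^\top\Psi(\mu/\sigma)\bar x=\mathbb E[\langle\bar g(Z_0),\bar x\rangle^2\mid\mathcal F]$. The last two displays and Lemma 5.6 yield
$$\mathbb E[\omega^{-1/2}\alpha]\le K^{-1/2}+C\delta\le C\eta^{12}.$$
Finally,
$$\|\langle g_0,x\rangle\|_{L^2|\mathcal F}\le|G\hat\beta|\ \big\||g_0|\big\|_{L^4|\mathcal F}\ \alpha^{1/4}.$$
Hölder's inequality with exponents $2,4,4$ bounds the contribution of this term by $\lesssim\eta^3$. This proves (11).

**Step 6: Conclusion.** Set $\beta^*=\kappa\beta^\circ$ and $\sigma^*=\kappa\sigma$, taking $\kappa=1$ if the pilot bound or $\mathcal G$ fails. Because $V_0\subset V$, the image of $\nu$ under $Q^\top$ is $N(Q^\top\mu,\sigma^2I_m)$.

By (4), (6), (10) and (11), the total variation distance in (a) is at most $1_{\mathcal G^c}+\min(1,\omega\Theta)$, where $\Theta\ge0$ and $\mathbb E\Theta\lesssim\eta^{1/2}$. By Lemma 5.2(2), $\mathbb E\omega^{c}\lesssim1$ for some $c\in(0,1]$. Thus
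$$\mathbb E\min(1,\omega\Theta)\le\mathbb E(\omega\Theta)^{c/2}\le(\mathbb E\omega^c)^{1/2}(\mathbb E\Theta)^{c/2}\lesssim\eta^{c/4}.$$
This proves (a). Part (b) follows from the positivity of $\kappa$ and $c_j$, from (4) and (9), and from chi-square tail bounds for the $c_j$. $\square$

## 5.3 Proofs of Corollary 2.2 and Theorem 3.1

By Theorem 2.1(a), we may assume that $y^*=\kappa(X^*\beta^\circ+\sigma\varepsilon)$, with $\varepsilon\sim N(0,I_m)$ independent of $\mathcal F$. By (3),
$$|\Pi_V\mu|^2=|\Pi_V(E\hat\beta+Zh)|^2=O_P(\ell+n_0\delta^2)=O_P(sL).$$
Together with (6), this gives
$$|X^*\beta^\circ|^2=|\mu|^2+O_P(sL)+o_P(\sqrt n). \tag{12}$$

**Corollary 2.2.** By (9) and (12),
$$\bar\tau^2/\kappa^2=1+O_P(n^{-1/2}+sL/n+\eta\delta)=1+o_P\big(\sqrt{sL/n}\big).$$
Also $|\beta^\circ-\beta|=O_P(n^{-1/2})$. Hence $|\beta^*/\bar\tau-\beta|=o_P(\sqrt{sL/n})$ and $\bar\tau\to1$ in probability. The claim follows from the triangle inequality. $\square$

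**Theorem 3.1.** We first show that $w^\top\hat\Sigma w$ is asymptotically determined by the pilot. Population programs of the following kind appear in [19]. By convex duality,
$$q(t):=\min_{\|\Sigma^*u-\iota_j\|_\infty\le t}u^\top\Sigma^*u=\max_u\big\{2u_j-2t\|u\|_1-u^\top\Sigma^*u\big\}.$$
The optimizers have bounded Euclidean norm. The function $q$ is convex, nonnegative and nonincreasing, and $q(0)\le(\Sigma^{-1})_{jj}+o(1)$.

By Theorem 2.1(c), the minimizer at $t=\gamma-C\sqrt{L/n}$ is feasible in Algorithm 2 with probability tending to one. Since $\sqrt{L/n}=o(\gamma)$, convexity gives $q(t)=q(\gamma)+o(1)$. Hence $w^\top\hat\Sigma w\le q(\gamma)+o_P(1)$. Conversely, if $u$ is the maximizer at $t=\gamma$, then
$$w^\top\hat\Sigma w\ge2u^\top\hat\Sigma w-u^\top\hat\Sigma u\ge2u_j-2\gamma\|u\|_1-u^\top\hat\Sigma u=q(\gamma)-o_P(1).$$
Taking $u=\iota_j$ in the maximum also shows that $q(\gamma)\ge1-o(1)$.

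Theorem 2.1(c) implies a restricted eigenvalue condition, as in the proof of Lemma 5.3. The Lasso bounds of [3] then give $\|\hat\theta-\beta^*\|_1=O_P(s\sqrt{L/n})$ and $|X^*(\hat\theta-\beta^*)|^2=O_P(sL)$. Since $\gamma s\sqrt L\to0$ and $sL=o(\sqrt n)$,
$$\frac{\hat\tau\tilde\beta_j}{\kappa}=c_j\beta_j+\frac{\sigma\langle X^*w,\varepsilon\rangle}{N}+o_P(n^{-1/2}),\qquad
\frac{\hat\varsigma^2}{\kappa^2}=\frac{\sigma^2|\varepsilon|^2}{m}+o_P(n^{-1/2}).$$
By (12),
$$\frac{\hat\tau^2}{\kappa^2}=\frac{|\mu|^2}{N}+\frac{2\sigma\langle X^*\beta^\circ,\varepsilon\rangle}{N}+\frac{\sigma^2|\varepsilon|^2}{m}+o_P(n^{-1/2}).$$
Expanding the ratio shows that $\sqrt N(\tilde\beta_j-\beta_j)$ equals, up to $o_P(1)$,
$$\beta_j\frac{|Z_j|^2-|\mu|^2-N\sigma^2}{2\sqrt N}+\frac{\sigma\langle X^*(w-\beta_j\beta^\circ),\varepsilon\rangle}{\sqrt N}-\frac{\beta_j\sigma^2\sqrt N}{2}\Big(\frac{|\varepsilon|^2}{m}-1\Big).$$

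The first term is $\mathcal F$-measurable and is a normalized sum of $N$ independent variables. Given $\mathcal F$, the other two are asymptotically independent and normal. We have $w^\top\hat\Sigma\beta^\circ=\beta_j+o_P(1)$, because $\gamma\sqrt s\to0$. Given the pilot, the three terms are therefore asymptotically independent normal variables, with variances
$$\tfrac12\beta_j^2\{1+(1-\sigma^2)^2-2\rho_j^2\},\qquad \sigma^2\{q(\gamma)-2\beta_j^2+\beta_j^2(1-\sigma^2)\},\qquad \tfrac12\beta_j^2\sigma^4 .$$
Their sum is $\sigma^2q(\gamma)+\beta_j^2(1-\rho_j^2-2\sigma^2)\le v_j+o(1)$. It is bounded away from zero, by the second variance if $|\beta_j|\le1/2$ and by the third otherwise. Since $\tilde\sigma$, $\tilde\beta_j$ and $\tilde\rho_j$ are consistent, $\hat v_j$ estimates this sum consistently. All the bounds are uniform over the class. $\square$

# 6 Proof of Auxiliary Lemmas

We use three standard facts.

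- **Concentration** [13]. Under a standard Gaussian law conditioned on a convex set, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **Borell's lemma** [13]. A real log-concave variable $\xi$ has subexponential norm at most $C\mathbb E|\xi|$.
- **Mehler's formula.** If $z,z'$ are standard Gaussian in $\mathcal H$ with cross-covariance $\rho I$, then $\mathbb E\langle\phi(z),\psi(z')\rangle=\sum_k\rho^k\langle\phi^{(k)},\psi^{(k)}\rangle_{L^2}$. Here $\phi^{(k)}$ is the Hermite component of degree $k$.

### Proof of Lemma 5.1

In this proof we write $n$ for $n_1$. The first bound is known [4], and we obtain it along with the second. Let $\zeta_1<\dots<\zeta_n$ be standard normal order statistics, and let $t_i=\zeta_{i+1}-\zeta_i$.

The function $J=\Phi'\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and satisfies $J(u)\ge cu\sqrt{\log(1/u)}$ for $u\le1/2$. For $\xi\sim\mathrm{Beta}(i+1,n-i+1)$,
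$$\mathbb Et_i=\binom ni\int\Phi^i(1-\Phi)^{n-i}=\frac{\mathbb E[1/J(\xi)]}{n+1}.$$
By concavity, $J(u)/J(\xi)\le u/\xi+(1-u)/(1-\xi)$. Taking $u=i/n$ gives $\mathbb Et_i\le2/\{nJ(i/n)\}$. Each $t_i$ is log-concave, being a linear function of a log-concave vector. With $\bar i=\min(i,n-i)$, it follows that
$$\operatorname{Var}t_i\le\frac{C}{\bar i^{\,2}\log(n/\bar i)},\qquad \sum_i\bar i\operatorname{Var}t_i\le C\ell .$$

Distinct spacings have nonpositive covariance, by an argument in the spirit of [18]. For $i<i'$, the spacings $t_i$ and $t_{i'}$ are independent given $\zeta_{i+1}$. The conditional mean of $t_i$ increases with $\zeta_{i+1}$, since $\Phi(x-t)/\Phi(x)$ increases in $x$. By symmetry, $\mathbb E[t_{i'}\mid\zeta_{i'}]$ decreases in $\zeta_{i'}$, and $\zeta_{i'}$ is stochastically increasing in $\zeta_{i+1}$. The two conditional means are thus monotone in opposite directions. Hence
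$$\operatorname{Var}(\zeta_{i'}-\zeta_i)\le\sum_{i\le l<i'}\operatorname{Var}t_l .$$

Listed in rank order, $e_j$ is distributed as the vector $(\zeta_i-\mathbb E\zeta_i)_i$ minus its average. Subtracting the middle entry instead of the average can only increase the norm. Spacing $i$ then appears at most $\bar i$ times in the resulting variance bound, so $\mathbb E|e_j|^2\le C\ell$. To bound $d_j$, subtract the first entry of each interval from that interval. Spacing $i$ now appears at most $\eta\bar i$ times, so $\mathbb E|d_j|^2\le C\eta\ell$.

Finally, $a(Z_j)$ is the conditional mean of $Z_j$ given its ordering, so $|a(Z_j)|^2=N-\mathbb E|e_j|^2$. Therefore
$$r_j=\frac{|Z_j|^2-N+|e_j|^2+\mathbb E|e_j|^2}{2|Z_j|^2}.$$
The last two bounds follow from chi-square moments and Lemma 5.2(2), whose proof uses only the first bound of the present lemma. $\square$

### Proof of Lemma 5.2

1. By the Schur product theorem, every entrywise power $\bar\Sigma^{\circ k}$ with $k\ge1$ is at most $MI$. Now apply Mehler's formula. See [8] for this argument in the scalar case.

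2. Since $\bar\Sigma\preceq MI$, Theorem 1 of [6] gives $\mathbb E\prod_jF_j(Z_j)\le\prod_j(\mathbb EF_j(Z_j)^M)^{1/M}$ for nonnegative $F_j$. Let $S=\sum_jv_je_j$, and let $S'$ be the same sum formed from independent columns. The moment generating function of a centered vector is at least one, so $\mathbb Ee^{\langle t,S\rangle}\le\mathbb Ee^{M\langle t,S'\rangle}$ for all $t\in\mathcal H$. Averaging over Gaussian $t$ gives
$$\mathbb Ee^{c|S|^2}\le\mathbb Ee^{cM^2|S'|^2}.$$
Given the orderings of the independent columns, $|S'|$ is a 1-Lipschitz function of a standard Gaussian vector conditioned on a convex set. Its conditional second moment is $\mathbb E|e_0|^2\le C\ell$. Concentration gives the claim.

3. We have $g_0\perp Z_0$, and $Zv$ is a multiple of $Z_0$ plus an independent Gaussian vector. Hence $\mathbb E\langle g_0,Zv\rangle^2\le C\ell|v|^2$. In the same way, $\xi_j=\langle Z_l,g_j\rangle$ satisfies $\mathbb E\xi_j^2\le C\ell$, and $\xi_l=0$.

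   For $j\ne l$ we have $|\Sigma_{jl}|\le1-1/M$. Given $Z_l$, the standardized residual columns thus have correlation matrix at most $M^2I$. Part 1, applied conditionally, gives
$$\mathbb E\operatorname{Var}\Big(\sum_jv_j\xi_j\ \Big|\ Z_l\Big)\le C\ell|v|^2 .$$

   For the conditional mean, put $\rho=\Sigma_{jl}$ and let $\phi$ be a polynomial of unit $L^2$ norm. Since $\xi_j=\langle Z_l-\rho Z_j,g_j\rangle$, Gaussian integration by parts and Mehler's formula give
$$|\mathbb E\,\phi(Z_l)\xi_j|=(1-\rho^2)\,|\mathbb E\langle\nabla\phi(Z_l),g_j\rangle|\le C\sqrt\ell\,\sup_{k\ge1}|\rho|^k\sqrt{k+1}\le C|\rho|\sqrt\ell .$$
Here we used $\mathbb Eg_j=0$ and $\|(\nabla\phi)^{(k)}\|_{L^2}^2=(k+1)\|\phi^{(k+1)}\|_{L^2}^2$. Hence $\|\mathbb E[\xi_j\mid Z_l]\|_{L^2}\le C|\Sigma_{jl}|\sqrt\ell$. The claim follows from $\sum_j|v_j\Sigma_{jl}|\le M|v|$.

4. Bernstein's inequality gives the bound for the latent columns. By part 2, passing to normal scores changes each of the two vectors by at most $C\sqrt{x+\ell}$, with probability at least $1-Ce^{-x}$. Both vectors have norm at most $C\sqrt N$ with the same probability. $\square$

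### Proof of Lemma 5.3

Lemma 5.2(4) holds for the pilot sample, with $n_0-1$ in place of $N$ and $x\le n_0$. Apply it to the coordinate vectors and to $(1,-\beta)$, and then to nets of sparse unit vectors. With probability at least $1-C/n$,
$$\|\hat\Sigma^0_{XX}\beta-\hat\Sigma^0_{XY}\|_\infty\le C\sqrt{L/n_0},\qquad
\sup_{|v|=1,\ \|v\|_0\le2s}|v^\top(\hat\Sigma^0_{XX}-\Sigma)v|\le C\sqrt{sL/n_0}.$$
The second bound extends to all $v$ with the factor $C(|v|^2+\|v\|_1^2/s)$ [15, Lemma 12]. For small $\eta$ this gives a restricted eigenvalue condition. The deterministic Lasso argument of [3] then bounds the Euclidean error by $C\sqrt{sL/n_0}$. Keeping the $s$ largest entries at most doubles this error. The bound for $\hat\sigma$ follows from the second inequality above and $\sigma^2\ge1/M$. $\square$

### Proof of Lemma 5.4

Let $R=P_2P_1P_2$, so that $0\preceq R\preceq I$. The operator in the lemma is $F=R^{T-1}P_2P_1(I-P_2)$, and $FF^*=R^{2T-1}(I-R)$. The claim follows from $t^{2T-1}(1-t)\le1/(2T)$ on $[0,1]$. $\square$

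### Proof of Lemma 5.5

Let $\xi$ be the exponent, and let $t$ be the expectation on the right side of the lemma. Borell's lemma applies to the linear part of $\xi$, and concentration of $|y-a|$ applies to the quadratic part. Together they show that $\xi$ has subexponential norm at most $Ct$ under $\pi$. If $t\le c$, then $\mathbb E_\pi|e^\xi-1|\le Ct$, and normalizing $e^\xi$ gives the claim. If $t>c$, the claim is trivial. $\square$

### Proof of Lemma 5.6

Put $(\beta_{(1)},\sigma_1)=(\beta,\sigma)$ and $(\beta_{(2)},\sigma_2)=(\hat\beta,\hat\sigma)$. Define
$$t_i=\frac{\Sigma^{1/2}\beta_{(i)}}{(\sigma_i^2+\beta_{(i)}^\top\Sigma\beta_{(i)})^{1/2}} .$$
Then $|t_i|\le1-c$ and $|t_1-t_2|\le C\delta$.

Let $\psi_k$ be the squared norm of the Hermite component of degree $k$ of the matrix-valued function $\bar g\bar g^\top$, so that $\sum_k\psi_k\le1$. Add independent standard Gaussian vectors to $Z\beta_{(i)}/\sigma_i$ and $Z\beta_{(i')}/\sigma_{i'}$. After standardization, the two resulting vectors have correlation $\langle t_i,t_{i'}\rangle$. By the scale invariance of $\bar g$ and Mehler's formula,
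$$\mathbb E\big\langle\Psi(Z\beta_{(i)}/\sigma_i),\Psi(Z\beta_{(i')}/\sigma_{i'})\big\rangle_F=\sum_k\psi_k\langle t_i,t_{i'}\rangle^k .$$
The quantity in the lemma therefore equals
$$\sum_k\psi_k\,|t_1^{\otimes k}-t_2^{\otimes k}|^2\le\sup_{k\ge1}k^2(1-c)^{2k-2}\,|t_1-t_2|^2\le C\delta^2.\qquad\square$$
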